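\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Limits of Continuous-Time Distributed Gradient Algorithms on Manifolds of Minimizers and on Diagonal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the limit of the continuous-time distributed gradient algorithm with step size $\beta(t+1)^{-a}$ on two classes of non-convex problems with non-isolated minimizers. The digraph is time-varying, balanced and uniformly connected, with bounded weights and well-defined time averages. First, we consider smooth objectives with a compact nondegenerate manifold of local minimizers, and Brownian gradient noise. For $0<a\le\frac12$, agents that approach the manifold follow a diffusion on it whose drift depends explicitly on the graph. For nondegenerate noise, this yields the limit law of the states, in which the graph remains visible. Second, we analyze the noise-free algorithm globally on diagonal linear networks with smooth strongly convex losses, from almost every common initial point. For $\frac12<a\le1$, the predictors converge to the optimal one. For $0\le a<\frac12$, if the local minimizers disagree in every coordinate, the states reach consensus but each predictor converges to the minimizer of its own local loss. For $a=\frac12$ and a fixed undirected graph, the predictors converge to the solution of an explicit group-lasso problem, which is optimal for the original problem if and only if $\beta$ is at most an explicit threshold. Finally, examples are worked out in closed form.
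\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{istributed} optimization concerns agents that hold private objective functions and must minimize their sum while talking only to neighbors. The basic algorithm adds a consensus term to a local gradient term \cite{NO}. Its theory supports two expectations: any vanishing step size with infinite sum will do, and the network is eventually forgotten.

Both expectations have been confirmed in several settings. For example, square summability of the step size is shown to be unnecessary for convex problems in \cite{WLRS}. For non-convex problems with bounded Lipschitz gradients, consensus and stationarity are obtained in \cite{ZY} for all step sizes $k^{-a}$, $0<a\le1$. Convergence to local minima is studied in \cite{SMPK}. Near an isolated nondegenerate minimizer, the leading error term is that of the centralized algorithm \cite{MBF}, a property known as asymptotic network independence \cite{POP}. The first-order bias caused by the network under a constant step size is computed in \cite{VMD}.

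A continuous-time algorithm with Brownian gradient noise over time-varying balanced digraphs is proposed by Sun, Lu and Yu in \cite{SLY}. For convex objectives and step sizes $\beta(t+1)^{-a}$ with $\frac12<a\le1$, they prove that the expected optimality gap tends to zero. The range $a\le\frac12$, which contains the most common step sizes, is not covered, and non-convex objectives are left as future work.

In overparameterized non-convex problems, minimizers are not isolated, and the state can keep moving among them. For a single agent, this motion is described by Katzenberger's limit theorem \cite{Kat}, which is applied to stochastic gradient descent in \cite{LWA}, \cite{SSP}. Singular zero sets are treated in \cite{Lar}. A slow diffusion for local SGD with identically distributed data is derived in \cite{GLHA}. Short-time expansions relate decentralized SGD to sharpness-aware minimization in \cite{ZHC}, and federated averaging to the variance of the local gradients in \cite{DBJ}. To our knowledge, the limit as $t\to\infty$ has not been identified for agents with different objectives on a general graph.

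In this paper, we show that both expectations fail for $a\le\frac12$, and we determine what happens instead.
\begin{enumerate}
\item On a compact nondegenerate manifold of minimizers of a smooth problem, the graph contributes a drift of the same order as the Brownian noise (Theorem~\ref{th1}). For fixed undirected graphs, this drift points toward minimizers at which the local gradients disagree more. For any fixed balanced digraph that is not undirected, suitable objectives make it an arbitrary vector field (Proposition~\ref{pr1}).
\item When the set of minimizers is unbounded, the agents can fail to optimize at all. For the noise-free algorithm on diagonal linear networks with smooth strongly convex losses, we prove a transition at $a=\frac12$ (Theorem~\ref{th2}). Below it, for generic losses, every agent ends up minimizing only its own loss. At $a=\frac12$, on a fixed undirected graph, the agents solve a problem of network-lasso type \cite{HLB}, although no such penalty appears in the algorithm.
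\end{enumerate}
The first proof uses the limit map of the gradient flow, as in \cite{Kat}. The second starts from the conservation law of \cite{DHL} and the logarithmic coordinates used for diagonal networks in \cite{Woo}. It is known that discretization and momentum break such laws \cite{Kun}, and the underlying symmetry is used in \cite{ZLY} to study critical points in distributed matrix factorization. Our main observation is that consensus breaks the law in one direction only (Lemma~\ref{le5}). The case $a=\frac12$ also uses a self-similar energy identity in the spirit of \cite{GK}.

Sections II and III give the preliminaries and the problem. Section IV contains the main results and their proofs. Examples follow in Section V, conclusions in Section VI, and the proofs of the lemmas in Section VII.

\section{Preliminaries}

\subsection{Mathematical preliminaries}

The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $\one\in\R^n$ is the vector of ones. For a stacked vector $\chi=\mathrm{col}(\chi_i)_{i=1}^n$, we put $\bar\chi=\frac1n\sum_i\chi_i$ and $\chi^\perp=\mathrm{col}(\chi_i-\bar\chi)$. An $n\times n$ matrix acts on stacked vectors blockwise. The letters $c,C$ denote positive constants independent of time. They may change from line to line.

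Let $f$ be smooth, and let $\M$ be a compact smooth manifold without boundary consisting of local minimizers of $f$. We call $\M$ \emph{nondegenerate} if $\ker\nabla^2f(y)=T_y\M$ for all $y\in\M$. In this case $\M$ attracts the gradient flow of $f$ exponentially. The limit $\pi(x)$ of the flow started at $x$ is smooth near $\M$, and for $y\in\M$, $D\pi(y)$ is the orthogonal projection onto $T_y\M$ \cite{Fal}, \cite{Kat}, \cite{LWA}. Hence, for $\phi\in C^\infty(\M)$,
\begin{equation}\label{pi}
\langle\nabla(\phi\circ\pi),\nabla f\rangle=0\ \text{ near }\M,\qquad \nabla(\phi\circ\pi)=\nabla_\M\phi\ \text{ on }\M .
\end{equation}

We also use the following standard fact \cite{Hsu}. The martingale problem for a smooth elliptic operator on a compact connected manifold is well posed and has positive continuous transition densities. Consequently, the law at time $\tau$ converges to the unique invariant probability measure as $\tau\to\infty$, uniformly in the initial law.

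\subsection{Graph theory}

The graph has $n\ge2$ nodes, weights $a_{ij}(t)\ge0$ and Laplacian $(L(t)\chi)_i=\sum_ja_{ij}(t)(\chi_i-\chi_j)$. It is \emph{balanced} if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i,t$. It is \emph{$(\delta,T_c)$-strongly connected} if the edges satisfying $\int_t^{t+T_c}a_{ij}(s)ds\ge\delta$ for all $t$ form a strongly connected digraph.

\begin{assumption}\label{as1}
The graph is balanced and $(\delta,T_c)$-strongly connected. Its weights are deterministic, piecewise continuous and bounded.
\end{assumption}

Balance and the Cauchy--Schwarz inequality give
\begin{equation}\label{dir}
\D(\chi):=\langle\chi,L(t)\chi\rangle=\frac12\sum_{i,j}a_{ij}(t)\|\chi_i-\chi_j\|^2,\qquad \|L(t)\chi\|^2\le C\D(\chi).
\end{equation}
Let $\Phi(t,s)$ be the transition matrix of $\dot\chi=-L(t)\chi$, and put $\Psi(t,s)=\Phi(t,s)-\one\one^T/n$.

\begin{lemma}[\cite{LJW}; Lemma 2 of \cite{SLY}]\label{le1}
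Under Assumption~\ref{as1}, there is $\lambda\in(0,1)$ such that $\|\Psi(t,s)\|\le C\lambda^{t-s}$ for $t\ge s\ge0$.
\end{lemma}

The graph will enter our formulas through the bounded matrix $K(t)=\int_0^t\Psi(t,s)ds$.

\begin{assumption}\label{as2}
There is a matrix $K$ such that $\frac1T\int_t^{t+T}K(s)ds\to K$ as $T\to\infty$, uniformly in $t$.
\end{assumption}

By Lemma~\ref{le1}, this holds for every periodic graph satisfying Assumption~\ref{as1}. For a fixed graph, $K$ is the pseudoinverse $L^+$, which is symmetric exactly when the graph is undirected. In all cases $K\one=K^T\one=0$.

\begin{lemma}\label{le2}
Under Assumptions~\ref{as1} and \ref{as2}, for every nonzero $\alpha\perp\one$,
\[
\lim_{t\to\infty}\frac1t\int_0^t\D(K(s)\alpha)ds=\langle\alpha,K\alpha\rangle>0 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\section{Problem formulation}

The agents seek to minimize $f=\sum_{i=1}^nf_i$ over $\R^m$. We write $\bar f=f/n$. From deterministic initial states, they run the algorithm of \cite{SLY},
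\begin{equation}\label{alg}
dx_i=\sum_{j=1}^na_{ij}(t)(x_j-x_i)dt-\eta_t\big(\nabla f_i(x_i)dt+g_i(t)dB_i\big),\qquad \eta_t=\frac{\beta}{(t+1)^a},
\end{equation}
where $\beta>0$ and the $B_i$ are independent Brownian motions, scalar or vector valued. Two classes of problems are considered.

\begin{assumption}[manifold of minimizers]\label{as3}
Each $f_i$ is $C^\infty$, with bounded derivatives of orders one to three. The set $\M$ is a compact connected nondegenerate manifold of local minimizers of $f$. The intensities $g_i$ are deterministic, measurable and bounded. The matrix $\Sigma(t)=n^{-2}\sum_ig_i(t)g_i(t)^T$ has a uniform time average $\Sigma$ in the sense of Assumption~\ref{as2}.
\end{assumption}

\begin{assumption}[diagonal linear network]\label{as4}
The state is $x=(u,v)\in\R^d\times\R^d$, and $f_i(u,v)=\ell_i(u\odot v)$, where $\ell_i$ is $\mu$-strongly convex with Lipschitz gradient. There is no noise, i.e., $g_i=0$. All agents start at the same point, which satisfies $|u_k|\ne|v_k|$ for $k=1,\dots,d$.
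\end{assumption}

Under Assumption~\ref{as4}, $w_i=u_i\odot v_i$ is called the \emph{predictor} of agent $i$. Let $w_i^\circ$ minimize $\ell_i$, and let $w^*$ minimize $\sum_i\ell_i$. Then $f(x_i(t))\to\min f$ if and only if $w_i(t)\to w^*$.

\begin{remark}
Assumption~\ref{as4} describes a standard two-layer model \cite{Woo}. Its initial condition excludes only a null set of common starting points. The gradients $\nabla f_i$ are neither bounded nor globally Lipschitz, so the results below do not contradict \cite{ZY}.
\end{remark}

\section{Main results}

We first state the results for the two classes. Under Assumptions~\ref{as1}--\ref{as3}, define
\begin{equation}\label{gen}
b=\frac1n\sum_{i,j}K_{ij}\nabla^2f_i\,\nabla f_j,\qquad
\A\phi=\frac12\Tr\big(\Sigma\,\nabla^2(\phi\circ\pi)\big)+\langle b,\nabla_\M\phi\rangle,\quad \phi\in C^\infty(\M).
\end{equation}
An \emph{$\A$-diffusion} is a continuous solution of the martingale problem for $\A$ on $\M$. Let $\Omega_\M$ be the event that $\mathrm{dist}(\bar x(t),\M)\to0$. For $a\le\frac12$, define a slow clock $\theta_t$ and a process $Y^t$ by
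\[
\int_t^{\theta_t(\tau)}\eta_s^2ds=\tau,\qquad Y^t(\tau)=\bar x(\theta_t(\tau)),\qquad\tau\ge0 .
\]

\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as3} hold and let $0<a\le1$. Then $x^\perp(t)\to0$ almost surely. If the agents start at a common point close enough to $\M$, then $\PP(\Omega_\M)\to1$ as $\beta\to0$. Whenever $\PP(\Omega_\M)>0$, the following hold conditionally on $\Omega_\M$.
\begin{enumerate}
\item If $a>\frac12$, all states converge almost surely to a common point of $\M$.
\item If $a\le\frac12$, every sequence of times tending to infinity has a subsequence along which $Y^t$ converges in law, in the locally uniform topology, to an $\A$-diffusion. If moreover $\Sigma$ is positive definite, each $x_i(t)$ converges in law, as $t\to\infty$, to the unique invariant probability measure $\nu$ of $\A$.
\item If $K=K^T$, then $b=\nabla Q$, where $Q=\frac1{2n}\sum_{i,j}K_{ij}\langle\nabla f_i,\nabla f_j\rangle$. If also $\Sigma=\sigma^2I$ with $\sigma>0$, then
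\begin{equation}\label{gibbs}
\nu(dy)\ \propto\ \frac{\exp(2Q(y)/\sigma^2)}{\sqrt{\det{}'\nabla^2f(y)}}\ \mathrm{vol}_\M(dy),
\end{equation}
where $\det'$ is the product of the nonzero eigenvalues.
\end{enumerate}
\end{theorem}

The first term of $\A$ is the generator known for a single agent. The second is due to the network, and it vanishes if every $\nabla f_i$ vanishes on $\M$. Without symmetry of $K$, it is subject to no restriction.

\begin{proposition}\label{pr1}
Let a graph satisfy Assumptions~\ref{as1} and \ref{as2} with $K\ne K^T$. Let $X$ be a smooth vector field on a compact connected manifold $\M\subset\R^d$ without boundary. Then there are objectives $f_i$ on $\R^{2d+1}$, as in Assumption~\ref{as3} for $\M\times\{0\}$, such that the tangential part of $b$ is $X$. Their sum can be chosen independently of $X$.
\end{proposition}

Now consider Assumption~\ref{as4}. For $w=\mathrm{col}(w_i)$, let $w^k\in\R^n$ collect the $k$th coordinates of all agents. Put $z_*^k=(\partial_k\ell_i(w^*))_{i=1}^n$, which is orthogonal to $\one$. When Assumption~\ref{as2} holds, put
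\begin{equation}\label{bc}
\beta_c=\frac{\sqrt n}{2\max_k\langle z_*^k,Kz_*^k\rangle^{1/2}}\in(0,\infty].
\end{equation}

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and \ref{as4} hold.
\begin{enumerate}
\item If $\frac12<a\le1$, then $x^\perp(t)\to0$ and $w_i(t)\to w^*$ for all $i$.
\item If $0\le a<\frac12$ and there is no coordinate in which $w_1^\circ,\dots,w_n^\circ$ all agree, then $x^\perp(t)\to0$ and $w_i(t)\to w_i^\circ$ for all $i$.
\item If $a=\frac12$ and the graph is fixed and undirected, then $x^\perp(t)\to0$ and $w(t)$ converges to the unique minimizer of
\begin{equation}\label{lasso}
F_\beta(w)=\sum_{i=1}^n\ell_i(w_i)+\frac{\sqrt n}{2\beta}\sum_{k=1}^d\Big(\sum_{i<j}a_{ij}(w_{ik}-w_{jk})^2\Big)^{1/2}.
\end{equation}
This minimizer equals $(w^*,\dots,w^*)$ if and only if $\beta\le\beta_c$.
\item If $a=\frac12$, Assumption~\ref{as2} holds and $\beta>\beta_c$, then $w_i(t)\not\to w^*$ for at least one $i$. Here the graph may be directed and time-varying.
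\end{enumerate}
\end{theorem}

Part 2 includes every constant step size, however small. Its two conclusions are compatible because one factor of $u\odot v$ diverges while the other tends to zero, so that a vanishing difference of states carries a fixed difference of predictors. The underlying obstruction also applies to other architectures.

\begin{proposition}\label{pr2}
Let $x=(u,v,\zeta)\in\R\times\R^d\times\R^{d'}$. Let each $f_i$ be locally Lipschitz and invariant under $(u,v,\zeta)\mapsto(su,v/s,\zeta)$ for $s>0$. Under Assumption~\ref{as1}, consider a solution of (\ref{alg}) with Clarke subgradients, $g_i=0$ and $0\le a\le\frac12$, from a common point with $|u|>\|v\|$. If all states converge to a point $x^*$ near which the $f_i$ are $C^1$, then $\nabla_{u,v}f_i(x^*)=0$ for \emph{every} $i$.
\end{proposition}

The invariance holds for any ReLU unit with incoming weights $v$ and a single outgoing weight $u$, in a network of any depth.

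The proofs rely on four lemmas. The first two are used for Theorem~\ref{th1}.

\begin{lemma}\label{le3}
Let Assumptions~\ref{as1} and \ref{as3} hold and let $0<a\le1$. Then $\|x^\perp(t)\|_{L^p}\le C_p\eta_t$ for each $p\ge2$, and $x^\perp(t)\to0$ almost surely. From a common initial point close enough to $\M$, $\PP(\Omega_\M)\to1$ as $\beta\to0$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lemma}\label{le4}
Let Assumptions~\ref{as1}--\ref{as3} hold, $0<a\le\frac12$ and $\psi\in C_c^\infty(\R^m)$. For $\theta\ge t$,
\begin{align*}
\psi(\bar x(\theta))-\psi(\bar x(t))={}&-\int_t^\theta\eta_s\langle\nabla\psi,\nabla\bar f\rangle(\bar x)ds
+\int_t^\theta\eta_s^2\Big(\langle b,\nabla\psi\rangle+\tfrac12\Tr(\Sigma\nabla^2\psi)\Big)(\bar x)ds\\
&+N(\theta)-N(t)+\mathcal R(t,\theta).
\end{align*}
Here $N$ is a continuous martingale with $d\langle N\rangle_s\le C\eta_s^2ds$, and for each $\tau>0$, $\E\sup_{t\le\theta\le\theta_t(\tau)}|\mathcal R(t,\theta)|\to0$ as $t\to\infty$.
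\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

The next lemma is the key to Theorem~\ref{th2}. The gradient term conserves the imbalance $u^2-\|v\|^2$, and the consensus term can only increase its geometric mean over the agents.

\begin{lemma}\label{le5}
Let the graph be balanced. Let $\xi_i=(u_i,v_i):[0,\infty)\to\R\times\R^d$ solve $\dot\xi_i=-(L\xi)_i+(p_i,p_i')$, where $u_ip_i=\langle v_i,p_i'\rangle$. If $u_i>\|v_i\|$ for all $i$ at time $0$, then this holds at all times. Moreover, almost everywhere,
\begin{equation}\label{ent}
\dot S\ge\frac{2\D(\xi)}{nR^2},\qquad\text{where}\quad S=\frac1n\sum_i\ln(u_i^2-\|v_i\|^2),\quad R=\max_i(u_i+\|v_i\|).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Under Assumption~\ref{as4}, the maps $(u_k,v_k)\mapsto(v_k,u_k)$ and $(u_k,v_k)\mapsto(-u_k,-v_k)$ are orthogonal and preserve the predictors. We may therefore assume that $u_{ik}(0)>|v_{ik}(0)|$. With $z_{ik}=\partial_k\ell_i(w_i)$, the algorithm reads
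\begin{equation}\label{uv}
\dot u^k=-Lu^k-\eta\,v^k\odot z^k,\qquad \dot v^k=-Lv^k-\eta\,u^k\odot z^k .
\end{equation}
Symbols without indices denote vectors stacked over all $i$ and $k$. Let $S_k,R_k$ be the quantities in (\ref{ent}) for $\xi_i=(u_{ik},v_{ik})$. Put $U_k=\frac1n\sum_iu_{ik}$, $y^k=v^k/U_k$ and $P=\|u\|^2-\|v\|^2>0$. By (\ref{uv}),
\begin{equation}\label{Py}
\dot P=2\D(v)-2\D(u),\qquad \dot y^k=-Ly^k-\eta\,\frac{u^k}{U_k}\odot z^k-\frac{\dot U_k}{U_k}y^k .
\end{equation}

\begin{lemma}\label{le6}
Let Assumptions~\ref{as1} and \ref{as4} hold and let $0\le a\le1$. The solution is global and has the following properties.
\begin{itemize}
\item[(a)] $\|u\|^2\le C(t+1)$, the vectors $v$ and $u^\perp$ are bounded, and $|\dot U_k|\le C\eta\|z\|$. Each of $u_{ik},U_k,R_k$ stays within a constant of the non-decreasing function $e^{S_k/2}$, and $U_k\ge e^{S_k/2}\ge c$.
\item[(b)] $\int_0^t\eta\langle w,z\rangle ds\le C$, and $\int_0^t\eta^p\|z\|^2ds\le C+C\int_0^t\eta^pds$ for each $p\ge1$.
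\item[(c)] $\|u^\perp(t)\|+\|(y^k)^\perp(t)\|\le\varepsilon(t):=C\lambda^t+C\int_0^t\lambda^{t-s}\eta_s\|z(s)\|ds$.
\item[(d)] $\big|\int_0^t\eta z_{ik}ds\big|\le C\ln(t+2)+C\int_0^t\dot S_k^{1/2}ds$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th1}]
The two opening claims are in Lemma~\ref{le3}. Given $\phi\in C^\infty(\M)$, choose $\psi\in C_c^\infty(\R^m)$ equal to $\phi\circ\pi$ near $\M$. By (\ref{pi}), on $\Omega_\M$ we have $\langle\nabla\psi,\nabla\bar f\rangle(\bar x(t))=0$ for all large $t$.

\emph{Part 1.} By It\^o's formula, the remaining drift of $\psi(\bar x)$ is $O(\eta\|x^\perp\|+\eta^2)$. Its integral has finite expectation by Lemma~\ref{le3}. The martingale part is bounded in $L^2$. Thus $\psi(\bar x)$ converges almost surely on $\Omega_\M$. Taking for $\phi$ the coordinate functions shows that $\pi(\bar x)$ converges, and hence so do all states.

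\emph{Part 2.} Let $\PP_*=\PP(\cdot\mid\Omega_\M)$ and $\tilde Y^t=\pi(Y^t)$, where $\pi$ is extended measurably as a map into $\M$. Under $\PP_*$, $\sup_\tau\|Y^t-\tilde Y^t\|\to0$ almost surely. Lemma~\ref{le4} gives
\begin{equation}\label{mp}
\phi(\tilde Y^t(\tau))-\phi(\tilde Y^t(0))-\int_0^\tau\A\phi(\tilde Y^t(\tau'))d\tau'=N^t(\tau)+o(1),
\end{equation}
locally uniformly in $\tau$ and in $\PP_*$-probability, where $N^t(\tau)=N(\theta_t(\tau))-N(t)$. The brackets of the $N^t$ are uniformly Lipschitz. So the $N^t$ are tight and locally bounded in $L^2$ under $\PP$, and therefore under $\PP_*$. Applying (\ref{mp}) to the coordinate functions proves tightness of $Y^t$ along any sequence $t\to\infty$.

It remains to check that the conditioning does not affect the martingale property. Let $\tau_1<\tau_2$, and let $H$ be a bounded continuous functional of $Y^t|_{[0,\tau_1]}$. Then
\[
\E\big[1_{\Omega_\M}H\,(N^t(\tau_2)-N^t(\tau_1))\big]=\E\big[(1_{\Omega_\M}-\PP(\Omega_\M\mid\mathcal F_t))H\,(N^t(\tau_2)-N^t(\tau_1))\big]\to0,
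\]
since $\PP(\Omega_\M\mid\mathcal F_t)\to1_{\Omega_\M}$ in $L^2$. By (\ref{mp}) and uniform integrability, every limit is an $\A$-diffusion.

If $\Sigma$ is positive definite, $\A$ is elliptic. Given $t_j\to\infty$ and $\tau>0$, choose $s_j\to\infty$ with $\theta_{s_j}(\tau)=t_j$. Since $\bar x(t_j)=Y^{s_j}(\tau)$, every limit law of $\bar x(t_j)$ is the law at time $\tau$ of an $\A$-diffusion. As $\tau$ is arbitrary, this law is $\nu$. The same holds for $x_i$, because $x^\perp\to0$.

\emph{Part 3.} Differentiation gives $\nabla Q=b$. Let $\rho=(\det{}'\nabla^2f)^{-1/2}$, let $\mathcal U$ be a small tubular neighborhood of $\M$, and let $\phi,\chi\in C^\infty(\M)$. By (\ref{pi}) and the divergence theorem,
\[
\int_{\mathcal U}\big((\chi\circ\pi)\Delta(\phi\circ\pi)+\langle\nabla(\chi\circ\pi),\nabla(\phi\circ\pi)\rangle\big)e^{-(f-f(\M))/\epsilon}dx=O(e^{-c/\epsilon}).
\]
By Laplace's method, the normalized measures $e^{-f/\epsilon}dx$ on $\mathcal U$ converge to a multiple of $\rho\,\mathrm{vol}_\M$ as $\epsilon\to0$ \cite{Hwa}. Since $\chi$ is arbitrary, $\Delta(\phi\circ\pi)=\rho^{-1}\mathrm{div}_\M(\rho\nabla_\M\phi)$ on $\M$. With $\tilde\rho=\rho e^{2Q/\sigma^2}$, we obtain $\A\phi=\frac{\sigma^2}{2\tilde\rho}\mathrm{div}_\M(\tilde\rho\nabla_\M\phi)$. This proves (\ref{gibbs}).
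\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr1}]
Write $x=(y,\zeta)\in\R^d\times\R^{d+1}$. Near $\M\times\{0\}$, put
\[
f_i(x)=\tfrac12\mathrm{dist}(x,\M\times\{0\})^2+\sum_{l=1}^{d+1}G_i^l(y)\zeta_l,
\]
where the smooth maps $G^l$ take values in $\one^\perp$. Extend these functions by a fixed cutoff. Their sum does not depend on $G$. On the manifold, $\nabla f_i=(0,G_i^1,\dots,G_i^{d+1})$, so the tangential part of $b$ corresponds to the one-form $\frac1n\sum_l(dG^l)^TKG^l$.

Choose $\alpha,\gamma\perp\one$ with $\alpha^TK\gamma-\gamma^TK\alpha=n$, and set $G^l=y_l\alpha+X_l(y)\gamma$ for $l\le d$. Expanding and using $y_l\,dX_l=d(y_lX_l)-X_l\,dy_l$, we get
\[
\sum_{l\le d}(dG^l)^TKG^l=n\sum_{l\le d}X_l\,dy_l+dW
\]
for a smooth function $W$. By Lemma~\ref{le2}, we may set $G^{d+1}=\alpha\sqrt{2(C-W)/\alpha^TK\alpha}$ with $C>\max W$. This term contributes $-dW$.
\end{IEEEproof}

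\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
The labels (a)--(d) refer to Lemma~\ref{le6}.

\emph{Part 1.} By (b), $\eta\|z\|\in L^2(0,\infty)$. Hence $\varepsilon\in L^2$ by Young's inequality, and $\varepsilon(t)\to0$. By (\ref{Py}), (a) and (c),
\[
\dot P\le C\varepsilon^2\sum_kU_k^2\le C\varepsilon^2(1+P).
\]
So $x$ is bounded, and $x^\perp\to0$. It follows that $\dot{\bar x}=-\eta(\nabla\bar f(\bar x)+o(1))$. Since $U_k\ge c$, strong convexity gives $\|\nabla_v\bar f(\bar x)\|^2\ge cV$, where $V=\bar f(\bar x)-\min\bar f$. Thus $\dot V\le-\eta(cV-o(1))$. As $\int_0^\infty\eta\,dt=\infty$, we get $V\to0$, and so $w_i\to w^*$.

\emph{Part 2.} Let $w^\circ=\mathrm{col}(w_i^\circ)$. By (a), $S_k\le C\ln t$ for large $t$. Strong convexity, (b), (d) and the Cauchy--Schwarz inequality give
\[
\mu\int_0^t\eta\|w-w^\circ\|^2ds\le\int_0^t\eta\langle z,w-w^\circ\rangle ds\le C\sqrt{t\ln t}.
\]
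As $a<\frac12$, this implies $\int_t^{2t}\|w-w^\circ\|^2ds=o(t)$. The vector $(w^\circ)^k$ is not a multiple of $\one$, so Assumption~\ref{as1} yields $\int_t^{2t}\D((w^\circ)^k)ds\ge ct$. Therefore $\int_t^{2t}\D(w^k)ds\ge ct$ for large $t$.

On the other hand, $|w_{ik}-w_{jk}|\le R_k\|(u_{ik},v_{ik})-(u_{jk},v_{jk})\|$. By (\ref{ent}), $\D(w^k)\le\frac n2R_k^4\dot S_k$. Hence $\sup_{[t,2t]}R_k^4\ge ct/\ln t$, and (a) gives $u_{ik}(t)^4\ge ct/\ln t$ for all large $t$. In particular,
\[
\kappa(t):=\eta_t\min_{i,k}u_{ik}^2\to\infty,\qquad u_{ik}/u_{jk}\to1 .
\]
By (\ref{uv}),
\[
\dot w_{ik}=-\eta(u_{ik}^2+v_{ik}^2)z_{ik}+\sum_ja_{ij}\big(u_{ik}v_{jk}+u_{jk}v_{ik}-2w_{ik}\big).
\]
The last sum is $O(\|w\|)=O(1+\|z\|)$. For $V=\sum_i(\ell_i(w_i)-\min\ell_i)$ we have $\|z\|^2\ge2\mu V$. Thus, for large $t$,
\[
\dot V\le-\kappa\|z\|^2+C(1+\|z\|^2)\le-\mu\kappa V+C .
\]
Hence $V\to0$ and $w_i\to w_i^\circ$. Finally, $v_{ik}=w_{ik}/u_{ik}\to0$. The forcing term in the equation for $u$ tends to zero, so $u^\perp\to0$ by Lemma~\ref{le1}.

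\emph{Part 3.} Put $\hat t=t+1$ and $\Lambda=\sqrt n/(2\beta)$, and note that $\hat t\eta^2=\beta^2$. The proof has four steps.

\emph{Step 1: an energy identity.} Define
\[
\mathcal E=\sum_i\ell_i(w_i)+\frac{\D(u)+\D(v)}{2\eta}+\frac{\eta P}{8\beta^2}.
\]
Since $L$ is symmetric, $\dot x$ equals $-\eta$ times the $x$-gradient of the first two terms. Hence
\[
\eta\dot{\mathcal E}=-\|\dot x\|^2+\frac{\D(u)+\D(v)}{4\hat t}+\frac{\dot P}{8\hat t}-\frac{P}{16\hat t^2}.
\]
Substitute $\D(v)=\D(u)+\dot P/2$, and complete the squares using $\dot P=2\langle u,\dot u\rangle-2\langle v,\dot v\rangle$. This gives
\begin{equation}\label{energy}
\eta\dot{\mathcal E}=-\Big\|\dot u-\frac{u}{4\hat t}\Big\|^2-\Big\|\dot v+\frac{v}{4\hat t}\Big\|^2+\frac{\D(u)}{2\hat t}+\frac{\|v\|^2}{8\hat t^2}.
\end{equation}
After division by $\eta$, the last two terms are integrable. Indeed, $v$ is bounded, and (b), (c), the monotonicity of $\eta$ and Young's inequality give
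\[
\int_0^\infty\eta\,\D(u)dt\le C+C\int_0^\infty\eta^3\|z\|^2dt<\infty .
\]
Since $\mathcal E$ is bounded below, it has a finite limit $\mathcal E_\infty$, and $\int_0^\infty\eta^{-1}\|\dot v\|^2dt<\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{vdot}
\int_0^\infty\frac{\|\dot v\|}{\eta}\,\frac{dt}{\hat t}<\infty .
\end{equation}
Moreover, $w$, $z$ and $\eta P$ are bounded, so $\varepsilon=O(\eta)$. Consequently,
\[
\kappa_k=\eta U_k^2\qquad\text{and}\qquad r_k=\frac{\D(v^k)^{1/2}}{\eta U_k}
\]
are bounded, and $x^\perp=O(\sqrt\eta)\to0$. Since $P=n\sum_kU_k^2+O(1)$ and $\D(u)=O(\eta^2)$,
\begin{equation}\label{Eapp}
\mathcal E=\sum_i\ell_i(w_i)+\sum_k\frac{\kappa_k}{2}(r_k^2+\Lambda^2)+o(1).
\end{equation}

\emph{Step 2: two averages.} For a function $h$, write $[h]_t=(\ln\hat t)^{-1}\int_0^th(s)\,ds/(s+1)$. By (\ref{Py}),
\[
\hat t\,\frac{d}{dt}(\eta P)=2\beta^2\sum_k\kappa_k(r_k^2-\Lambda^2)+o(1).
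\]
As $\eta P$ is bounded,
\begin{equation}\label{av1}
\Big[\sum_k\kappa_k(r_k^2-\Lambda^2)\Big]_t\to0 .
\end{equation}
By (\ref{ent}), $\hat t\dot S_k\ge r_k^2U_k^2/(2\Lambda^2R_k^2)$. If $S_k$ is bounded, then $[r_k^2]_t\to0$, because $R_k\le2nU_k$. Otherwise $R_k/U_k\to1$ by (a), while $S_k\le\ln U_k^2\le\frac12\ln\hat t+C$. In both cases $\limsup[r_k^2]_t\le\Lambda^2$, and therefore
\begin{equation}\label{av2}
\limsup_{t\to\infty}\,[r_k]_t\le\Lambda .
\end{equation}

\emph{Step 3: the limit.} Let $\tilde w$ minimize the strongly convex function $F_\beta$, and put $N_k=\D(\tilde w^k)^{1/2}$. From (\ref{uv}) and $u^\perp=O(\eta)$,
\[
z^k=-\frac{Lv^k}{\eta U_k}+O\Big(\eta+\frac{\|\dot v\|}{\eta}\Big),\qquad w^k=U_kv^k+O(\eta).
\]
The leading terms are bounded. Convexity and the Cauchy--Schwarz inequality for $\D$ give
\[
\sum_i\big(\ell_i(w_i)-\ell_i(\tilde w_i)\big)\le\sum_k\langle z^k,w^k-\tilde w^k\rangle\le\sum_k(N_kr_k-\kappa_kr_k^2)+O\Big(\eta+\frac{\|\dot v\|}{\eta}\Big).
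\]
Together with (\ref{Eapp}), this yields
\[
\mathcal E-F_\beta(\tilde w)\le\sum_k\Big(N_k(r_k-\Lambda)-\frac{\kappa_k}2(r_k^2-\Lambda^2)\Big)+o(1)+C\frac{\|\dot v\|}{\eta}.
\]
Apply $[\,\cdot\,]_t$ and use (\ref{vdot}), (\ref{av1}) and (\ref{av2}). We obtain $\mathcal E_\infty\le\min F_\beta$. Conversely,
\[
\tfrac12\kappa_k(r_k^2+\Lambda^2)\ge\Lambda\kappa_kr_k=\Lambda\D(w^k)^{1/2}+o(1),
\]
so $F_\beta(w(t))\le\mathcal E(t)+o(1)$. Hence $F_\beta(w(t))\to\min F_\beta$, and $w(t)\to\tilde w$.

\emph{Step 4: the threshold.} At a multiple of $\one$, the subdifferential of $\D^{1/2}$ is $\{L^{1/2}p:\|p\|\le1\}$. Thus $(w^*,\dots,w^*)$ minimizes $F_\beta$ if and only if $\langle z_*^k,L^+z_*^k\rangle\le\Lambda^2$ for every $k$. This is the condition $\beta\le\beta_c$.

\emph{Part 4.} Let $k$ attain the maximum in (\ref{bc}), so that $z_*^k\ne0$. Suppose that $w_i\to w^*$ for all $i$. Then $\int_0^t\eta z^kds=2\beta\sqrt t\,(z_*^k+o(1))$. If $S_k$ were bounded, $\dot S_k$ would be integrable, and (d) would make this integral $o(\sqrt t)$. Hence $S_k\to\infty$, and $U_k\to\infty$.

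By (\ref{Py}) and (a), $\dot y^k=-Ly^k-\eta(z_*^k+o(1))$. Lemma~\ref{le1} then gives
\begin{equation}\label{yk}
(y^k)^\perp=-\eta_t\big(K(t)z_*^k+o(1)\big).
\end{equation}
By (\ref{ent}), $\dot S_k\ge\frac2n\eta^2\big(\D(K(t)z_*^k)-o(1)\big)$. Lemma~\ref{le2} and integration by parts yield
\[
\liminf_{t\to\infty}\frac{S_k}{\ln t}\ge\frac{2\beta^2}{n}\langle z_*^k,Kz_*^k\rangle=\frac{\beta^2}{2\beta_c^2}>\frac12 .
\]
Thus $\eta U_k^2\to\infty$. But $U_k^2(y^k)^\perp=(w^k)^\perp+o(1)\to0$, so $(y^k)^\perp=o(\eta)$. By (\ref{yk}), $K(t)z_*^k\to0$. This contradicts Lemma~\ref{le2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr2}]
After a change of sign, assume $u(0)>0$. Invariance gives $u\,\partial_uf_i=\langle v,\nabla_vf_i\rangle$ wherever $f_i$ is differentiable, and this identity passes to Clarke subgradients. So Lemma~\ref{le5} applies to $\xi_i=(u_i,v_i)$. The states are bounded, so $\int_0^\infty\D(\xi)dt<\infty$. By (\ref{dir}), $\int_0^t\|L\xi\|ds=o(\sqrt t)$. Integrating (\ref{alg}) gives
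\[
\big(\nabla_{u,v}f_i(x^*)+o(1)\big)\int_0^t\eta_sds=o(\sqrt t).
\]
Since $\int_0^t\eta_sds\ge c\sqrt t$ for large $t$, the claim follows.
\end{IEEEproof}

\section{Examples}

In this section, the limits are evaluated in closed form. For the first two examples, let $m=2$, $0<a\le\frac12$, $c_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)^T$, and
\[
f_i(x)=\tfrac14(\|x\|^2-1)^2+\tfrac12(\|x\|^2-1)\langle c_i,x\rangle,
\]
cut off outside a large ball. Here $\M$ is the unit circle. At its point $y$ with angle $\vartheta$, we have $\nabla f_i=\gamma_iy$, where $\gamma_i=\cos(\vartheta-2\pi i/n)$. The agents start at a common point near $\M$, and $\beta$ is small.

\emph{Example 1: the graph changes the limit law.} Let $n=2$ and $a_{12}=a_{21}=\omega$. Take $g_i(t)=(\sin t,\cos t)^T$, the noise used in the simulation of \cite{SLY}. Then $\Sigma=I/4$, and $Q=\cos^2\vartheta/(4\omega)$ on $\M$. Given $\Omega_\M$, the limit density of the angle is proportional to $\exp(2\cos^2\vartheta/\omega)$. Without the network term, it would be uniform.

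\emph{Example 2: a directed ring never comes to rest.} Let $n\ge3$ and $g_i=0$, and let the only edges be $a_{i,i+1}=1$, with indices modulo $n$. Diagonalizing the circulant Laplacian gives $K\gamma=\frac12\gamma-\frac12\cot(\pi/n)\gamma'$, where $\gamma'=d\gamma/d\vartheta$. The limiting motion is
\[
\frac{d\vartheta}{d\tau}=\frac1n\langle\gamma',K\gamma\rangle=-\frac14\cot\frac\pi n .
\]
The agents reach consensus and approach the circle, but their states have no limit.

\emph{Example 3: the transition at $a=\frac12$.} Let $n=2$, $d=1$ and $a_{12}=a_{21}=1$, with $f_1=\frac12(uv-2)^2$ and $f_2=\frac12(uv)^2$. Then $w^*=1$ and $\beta_c=1/\sqrt2$. Under Assumption~\ref{as4}, Theorem~\ref{th2} gives $(w_1,w_2)\to(1+s,1-s)$, where
\[
s=\begin{cases}0,&\frac12<a\le1,\\[2pt] \max\big\{0,\,1-\frac1{\sqrt2\,\beta}\big\},&a=\frac12,\\[2pt] 1,&0\le a<\frac12.\end{cases}
\]
In every case $\|x_1-x_2\|\to0$, whereas $f(x_i(t))-\min f\to s^2$.

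\section{Conclusions}

In this paper, we have studied algorithm (\ref{alg}) when the minimizers are not isolated. On a compact nondegenerate manifold of minimizers and for $0<a\le\frac12$, the graph remains in the limiting dynamics through the matrix $K$. On diagonal linear networks with smooth strongly convex losses and no noise, the range $\frac12<a\le1$ used in \cite{SLY} is exactly the part of $[0,1]$ in which the algorithm succeeds for all losses and all $\beta$. At $a=\frac12$, on a fixed undirected graph, it solves (\ref{lasso}). We have not extended Theorem~\ref{th2} to noisy gradients or to discrete time, and we have not identified the limit at $a=\frac12$ for directed or time-varying graphs. These questions remain open.

\section{Appendix}

\subsection{Proof of Lemma~\ref{le2}}

The function $e(t)=K(t)\alpha$ is bounded and solves $\dot e=\alpha-Le$. Thus $\frac12\frac d{dt}\|e\|^2=\langle\alpha,e\rangle-\D(e)$, and averaging in time gives the stated limit. The time average of $Le$ tends to $\alpha$. Jensen's inequality and (\ref{dir}) give $\|\alpha\|^2\le C\langle\alpha,K\alpha\rangle$.

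\subsection{Proof of Lemma~\ref{le3}}

Put $g=\mathrm{diag}(g_i)$ and $Z(t)=\int_0^t\Psi(t,s)\eta_sg(s)dB(s)$. Balance and variation of constants give
\begin{align}
d\bar x&=-\frac{\eta_t}n\sum_i\big(\nabla f_i(x_i)dt+g_idB_i\big),\label{mean}\\
x^\perp(t)&=\Psi(t,0)x(0)-\int_0^t\Psi(t,s)\eta_s\,\mathrm{col}\big(\nabla f_j(x_j(s))\big)ds-Z(t).\label{voc}
\end{align}
The vector $Z(t)$ is Gaussian, and $\eta_s\le(1+t-s)\eta_t$ for $s\le t$. Lemma~\ref{le1} therefore bounds the $L^p$ norms of $Z(t)$ and $x^\perp(t)$ by $C_p\eta_t$. Since $L$ is bounded, the equation for $x^\perp$ and the Burkholder--Davis--Gundy inequality give $\E\sup_{[l,l+1]}\|x^\perp\|^p\le C_p\eta_l^p$. Summing over $l$ with $ap>1$ shows that $x^\perp\to0$ almost surely.

For a common initial point, $\Psi(t,0)x(0)=0$, so $C_p$ does not depend on $\beta$. Choose $T$ such that the gradient flow of $\bar f$ at time $T$ at least halves the distance to $\M$ on a neighborhood of $\M$. Define $t_l$ by $\int_0^{t_l}\eta\,ds=lT$, and put
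\[
\Delta_l=\sup_{t_l\le t\le t_{l+1}}\Big\|\bar x(t)-\bar x(t_l)+\int_{t_l}^t\eta\nabla\bar f(\bar x)ds\Big\| .
\]
For $\beta\le1$, (\ref{mean}) gives $\|\Delta_l\|_{L^p}\le C_p\eta_{t_l}^{1/2}$. For large $p$,
\[
\E\sum_l\Delta_l^p\le C\beta^{p/2}+C\int_0^\infty\eta^{1+p/2}dt\le C\beta^{p/2}.
\]
Thus $\Delta_l\to0$ almost surely, and $\sup_l\Delta_l\to0$ in probability as $\beta\to0$. Let $d_l=\mathrm{dist}(\bar x(t_l),\M)$. While $d_l$ is small, Gronwall's inequality gives $d_{l+1}\le d_l/2+C\Delta_l$, and it bounds the distance on $[t_l,t_{l+1}]$ by $C(d_l+\Delta_l)$. The last claim follows by induction.

\subsection{Proof of Lemma~\ref{le4}}

For $s\le t$, we have $0\le\eta_s-\eta_t\le C(t-s)\eta_s^2$. By (\ref{mean}) and Lemma~\ref{le3}, also $\|x_j(s)-\bar x(t)\|_{L^2}\le C(1+t-s)\eta_s$. Hence (\ref{voc}) becomes
\[
x^\perp(t)=-\eta_tK(t)\,\mathrm{col}\big(\nabla f_j(\bar x(t))\big)-Z(t)+O_{L^2}(\eta_t^2).
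\]
Insert this into $\nabla f_i(x_i)=\nabla f_i(\bar x)+\nabla^2f_i(\bar x)x_i^\perp+O(\|x^\perp\|^2)$, and apply It\^o's formula to $\psi(\bar x)$. This gives the stated decomposition with $\mathcal R(t,\theta)=\int_t^\theta(h_s+O_{L^1}(\eta_s^3))ds$, where
\begin{align*}
h_s={}&\frac{\eta_s^2}{n}\sum_{i,j}(K(s)-K)_{ij}\langle\nabla^2f_i\nabla f_j,\nabla\psi\rangle
+\frac{\eta_s^2}2\Tr\big((\Sigma(s)-\Sigma)\nabla^2\psi\big)\\
&+\frac{\eta_s}n\sum_i\langle\nabla^2f_i\nabla\psi,Z_i(s)\rangle .
\end{align*}
The coefficients are bounded Lipschitz functions evaluated at $\bar x(s)$. The $O_{L^1}(\eta_s^3)$ term contributes at most $C\eta_t\tau$ in expectation.

Fix $T\ge1$ and let $s_l=t+lT$. On $[s_l,s_{l+1}]$, freeze $\bar x$ and the explicit factors $\eta$ at time $s_l$. This changes $\int h_sds$ by at most $C_T\eta_{s_l}^3$ in $L^1$. Lemma~\ref{le1} gives $\|\E[Z(s')Z(s)^T]\|\le C\eta_s^2\lambda^{s'-s}$ for $s\le s'$, so $\E\|\int_{s_l}^{s_{l+1}}Zds\|\le C\eta_{s_l}\sqrt T$. Together with the uniform averages of $K(s)$ and $\Sigma(s)$, this yields
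\[
\E\Big|\int_{s_l}^{s_{l+1}}h_sds\Big|\le T\eta_{s_l}^2\big(\epsilon_T+C_T\eta_t\big),
\]
where $\epsilon_T\to0$ as $T\to\infty$. Over the indices with $s_l\le\theta_t(\tau)$, we have $\sum_lT\eta_{s_l}^2\le\tau+T\eta_t^2$. An incomplete interval is controlled by
\[
\E\max_l\int_{s_l}^{s_{l+1}}|h_s|ds\le C_T\Big(\sum_l\eta_{s_l}^4\Big)^{1/2}\to0\qquad(t\to\infty).
\]
Therefore $\limsup_{t\to\infty}\E\sup|\mathcal R|\le\tau\epsilon_T$. Let $T\to\infty$.

\subsection{Proof of Lemma~\ref{le5}}

On the convex cone $u>\|v\|$, put $\Gamma(u,v)=-\ln(u^2-\|v\|^2)$. Its Hessian has eigenvalues $2(u\pm\|v\|)^{-2}$ and, if $d>1$, $2(u^2-\|v\|^2)^{-1}$. On the segment from $\xi_i$ to $\xi_j$, all of them are at least $2/R^2$. Hence
\[
-\langle\nabla\Gamma(\xi_i),\xi_j-\xi_i\rangle\ge\Gamma(\xi_i)-\Gamma(\xi_j)+\|\xi_j-\xi_i\|^2/R^2 .
\]
By assumption, $(p_i,p_i')$ is orthogonal to $\nabla\Gamma(\xi_i)$. Multiply the inequality by $a_{ij}$ and sum. The left side becomes $n\dot S$, and the terms $\Gamma(\xi_i)-\Gamma(\xi_j)$ cancel by balance. This proves (\ref{ent}) as long as all $\xi_i$ lie in the cone. On bounded time intervals, each term of $S$ is bounded above. Since $S\ge S(0)$, each term is also bounded below. So no $\xi_i$ reaches the boundary.

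\subsection{Proof of Lemma~\ref{le6}}

Strong convexity and the Lipschitz gradients give $\langle w,z\rangle\ge c(\|w\|^2+\|z\|^2)-C$. By (\ref{uv}),
\begin{equation}\label{norm}
\frac12\frac d{dt}\|v\|^2=-\D(v)-\eta\langle w,z\rangle\le\eta\big(C-c\|w\|^2-c\|z\|^2\big),
\end{equation}
and the same holds with $u$ in place of $v$. Thus $\|x\|^2\le C(t+1)$ and the solution is global. Lemma~\ref{le5} gives $u_{ik}>|v_{ik}|$, so $\|v\|^2\le C\|w\|$. By (\ref{norm}), $v$ is bounded. It follows that $|\dot U_k|\le C\eta\|z\|$. The arithmetic--geometric mean inequality gives $U_k\ge e^{S_k/2}\ge e^{S_k(0)/2}$.

Integrating the equality in (\ref{norm}) gives the first bound in (b). Multiplying the inequality by the non-increasing function $\eta^{p-1}$ and integrating by parts gives the second.

Since $|v_{ik}|\le u_{ik}\le nU_k$, the forcing terms for $u$ in (\ref{uv}) and for $y^k$ in (\ref{Py}) are $O(\eta\|z\|)$. Lemma~\ref{le1} gives (c).

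As $v$ is bounded, (\ref{norm}) gives $\int_t^{t+1}\eta\|z\|^2ds\le C$. Hence $\int_t^{t+1}\eta\|z\|ds\le C$, and $u^\perp$ is bounded by (c). Now
\[
u_{ik}-|v_{ik}|\le(u_{ik}^2-v_{ik}^2)^{1/2}\le u_{ik},
\]
and $e^{S_k/2}$ is the geometric mean of the middle terms. This completes (a).

For (d), fix $k$ and put $q_i^\pm=u_{ik}\pm v_{ik}>0$. By (\ref{uv}),
\begin{equation}\label{logq}
\frac d{dt}\ln q_i^\pm=\sum_ja_{ij}\Big(\frac{q_j^\pm}{q_i^\pm}-1\Big)\mp\eta z_{ik}.
\end{equation}
Let $\varphi(s)=s-1-\ln s\ge0$. Summing (\ref{logq}) and using balance gives
\[
n\dot S_k=\sum_\pm\sum_{i,j}a_{ij}\,\varphi(q_j^\pm/q_i^\pm).
\]
We have $|s-1|\le C(\varphi(s)^{1/2}+\varphi(s))$ for all $s>0$, and the weights are bounded. So the sum in (\ref{logq}) is $O(\dot S_k^{1/2}+\dot S_k)$. Each $\ln q_i^\pm$ is at most $C\ln(t+2)$, and their total $nS_k$ is bounded below. Hence $|\ln q_i^\pm|\le C\ln(t+2)$. Integrating (\ref{logq}) proves (d).

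\end{document}
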